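\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\spc}{\mathcal{S}}
\newcommand{\aH}{\overline{H}}

\title{The cost of an infeasible alphabet for communicating the sum of sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed acyclic sum-network may be solvable in all but finitely many
characteristics. We determine how slowly it may have to operate in the
others. Consider networks that have $m$ independent uniform sources and any
number of terminals, and are solvable in infinitely many characteristics.
Allow nonlinear codes with vanishing error probability. Over a finite field of
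characteristic $p$, the worst-case number of network uses per sum is
$\frac12\log_p m$, up to an additive error of at most $2$. Over a finite
abelian group $A$ with $d$ generators and no fewer, the same holds with
$\frac d2\log_{|A|}m$. For zero-error codes we determine the worst case up to
a factor that tends to $2$. If solvability is assumed only in one
characteristic $\ell\ne p$, the worst case with vanishing error in
characteristic $p$ is $1+m/\ell^2$, up to a factor $O(\log m)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In network coding \cite{ACLY}, the existence of a rate-one solution can depend
on the alphabet. When the terminals demand source messages, this dependence
costs nothing asymptotically, since the capacity is the same for all alphabets
\cite{CDFZ}. The situation is different in a {\em sum-network}, where every
terminal demands the sum of the sources \cite{RL}. There, changing the alphabet
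changes the function to be computed.

Rai, Dey and Karandikar \cite{RDK} showed that any finite set of primes is the
set of characteristics in which some sum-network is linearly solvable. Rai and
Dey \cite{RD09} proved the same for any co-finite set; see also \cite{RD12}.
These results identify alphabets that are infeasible at rate one, but they do
not say how much rate is lost. With $m$ sources, time-sharing limits the loss
to a factor $m$; bounds of this kind are studied in \cite{RDS}.

The closest earlier work is by Tripathy and Ramamoorthy \cite{TR}. They gave
sum-networks that are solvable in one characteristic and have capacity near
zero in another, even for nonlinear codes. Their converse counts the linearly
independent partial sums that a set of edges must determine. Such a count shows
no loss for a network that is solvable in infinitely many characteristics,
because the rank of an integer matrix modulo $p$ is at most its rank modulo
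every large prime. We know of no published example of an unbounded loss under
nonlinear coding in this case.

We call the reciprocal of the capacity the {\em cost}. Codes may be nonlinear,
the number of terminals is unrestricted, and a vanishing error probability is
allowed unless stated otherwise. Our results are as follows.

\begin{itemize}
\item A sum-network with $m$ sources that is solvable in infinitely many
characteristics has cost at most $\frac12\log_p m+1.26$ over every finite field
of characteristic $p$.

\item This is optimal up to the additive constant. For every nonempty finite
set $\cP$ of primes and every $m>\max\cP$, some sum-network with $m$ sources is
solvable exactly in the characteristics outside $\cP$, and has cost at least
$\frac12\log_p m-2$ in every characteristic $p\in\cP$. Both bounds extend to
finite abelian groups. For zero-error codes the lower bound remains valid, and
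the upper bound becomes $\log_p m+1$.

\item Among networks solvable in a given characteristic $\ell\neq p$, the
largest cost in characteristic $p$ is $1+m/\ell^2$ up to a factor $O(\log m)$.
One feasible characteristic of size $\sqrt m$ or more already gives cost
$O(\log m)$, and one of size $m^{1/2-\epsilon}$ does not.
\end{itemize}

The codes combine two known ideas: computing an integer sum inside a large
prime field, as in Appuswamy et al.\ \cite{AFKZ}, and the linear compression of
K\"orner and Marton \cite{KM}. The main contribution is the converse, which
shows that in the worst case no code improves on this combination by more than
a constant number of network uses per sum. The network of \cite{RD09} that
excludes $p$ can be read as a projective line over $\F_p$. We pass to projective
spaces and show that each further dimension costs about half a network use.

Section \ref{sec:model} gives the model. The first two results are proved in
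Section \ref{sec:results} and the third in Section \ref{sec:one}. Section
\ref{sec:disc} lists what remains open.

\section{System model}
\label{sec:model}
A sum-network $\cN$ is a finite directed acyclic graph with sources
$s_1,\ldots,s_m$ and a set of terminals. The alphabet is a nontrivial finite
abelian group $A$, for example the additive group of a finite field. Let $d(A)$
be the least number of generators of $A$, and let $d_p(A)$ be the dimension over
$\F_p$ of $A[p]=\{a\in A:pa=0\}$. Then $d(A)=\max_p d_p(A)$. We write
$[m]=\{1,\ldots,m\}$, and $\log$ means $\log_2$.

In a $(k,N)$ code, the source $s_i$ holds $X_i\in A^k$, and the $X_i$ are
independent and uniform. Every edge carries an element of $A^N$. This element
is an arbitrary function of $X_i$ if the edge leaves $s_i$, and otherwise an
arbitrary function of the messages entering the tail of the edge. For
$T\subseteq[m]$ put $S_T=\sum_{i\in T}X_i$. Each terminal estimates $S_{[m]}$
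from its incoming messages, and an error occurs if some estimate is wrong.

The {\em cost} $\tau(\cN,A)$ is the infimum of the numbers $c$ for which there
are codes with $N/k\le c$ and arbitrarily small error probability. The {\em
zero-error cost} $\tau_0(\cN,A)$ is defined by allowing no errors, so
$\tau\le\tau_0$. As $\F_{p^e}$ and $\F_p^e$ are isomorphic groups, both costs
over a finite field depend only on its characteristic. The network is {\em
solvable in characteristic $\ell$} if it has a zero-error code with $k=N$,
linear or not, over some finite field of characteristic $\ell$.

The converses use the following convention. Given $c>\tau(\cN,A)$, take codes
with $N/k\le c$ whose error probabilities tend to zero. Divide every joint
entropy of edge messages and sums $S_T$ by $k\log|A|$. These finitely many
numbers lie in $[0,m]$, so they converge along a subsequence. We write $H$ for
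the limits and $I$ for the corresponding mutual informations. All the usual
information inequalities hold for them. An edge message has $H\le c$, and
$H(S_T)=1$ for $T\ne\emptyset$. We say that $Y$ {\em determines} $Z$ if
$H(Z|Y)=0$. By Fano's inequality, the inputs of each terminal determine
$S_{[m]}$.

The codes use the following fact \cite{KM,Csi}, in which $h$ is ordinary
entropy in bits.

{\em Linear compression.} Let $(U_t,V_t)$ be i.i.d.\ pairs, with $U_t$ in a
finite field $F$ and $V_t$ in a finite set, and let $\epsilon>0$. For large $k$
there is a linear map on $F^k$ with at most $k(h(U_1|V_1)+\epsilon)/\log|F|$
output symbols, such that $(U_1,\ldots,U_k)$ can be recovered from its image
and $(V_1,\ldots,V_k)$ with error probability tending to zero as $k\to\infty$.

\section{Results}
\label{sec:results}
The network $\spc^*_{p+2}$ of \cite{RD09} has $p+1$ sources and one bottleneck
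edge for each set of $p$ sources. One of its terminals hears all these edges,
and thus hears every source $p$ times. We enlarge this network as follows.

Let $\cP$ be a nonempty finite set of primes. Call a nonempty family $\cF$ of
nonempty subsets of $[m]$ {\em admissible} if every element of $\bigcup\cF$
lies in the same number of members of $\cF$, and this number is $p^j$ for some
$p\in\cP$ and $j\ge0$. The network $\cU_m(\cP)$ has sources $s_1,\ldots,s_m$
and the following parts.
\begin{itemize}
\item For every nonempty $T\subseteq[m]$, there is an edge $(u_T,v_T)$, and
there are edges $(s_i,u_T)$ for $i\in T$.
\item For every admissible $\cF$, there is a terminal $t_\cF$ with edges
$(v_T,t_\cF)$ for $T\in\cF$ and $(s_i,t_\cF)$ for $i\notin\bigcup\cF$.
\end{itemize}
Let $Y_T$ denote the message on $(u_T,v_T)$. Over a field whose characteristic
is not in $\cP$, the choice $Y_T=S_T$ is a scalar linear solution. The terminal
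$t_\cF$ adds the $Y_T$ with $T\in\cF$, divides by $p^j$, and adds the sources
that it receives directly.

We now bound the cost over an arbitrary alphabet $A$ from below. Fix $p\in\cP$
and $c>\tau(\cU_m(\cP),A)$, take limiting entropies as in Section
\ref{sec:model}, and put
\[
\eta=\frac{\log|A[p]|}{\log|A|}\in[0,1].
\]
Choose $D\ge1$ with $(p^D-1)/(p-1)\le m$. A {\em point} is a one-dimensional
subspace of $\F_p^D$, and we identify each subspace with the set of points in
it. A {\em labelling} is an injection $\pi$ from the set of all points to
$[m]$. Under a labelling, sets of points become sets of sources.

Let $K$ be a subspace of dimension $r$. Its {\em cells} are the sets
$K'\setminus K$, where $K'\supset K$ has dimension $r+1$. Each cell has $p^r$
points, and the cells partition the points outside $K$. For a given labelling
we define two lists.
\begin{itemize}
\item $Z(K)$ is the list of the sums $S_T$, where $T$ is a cell of $K$.
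\item $Y(K)$ is the list of the messages $Y_T$, where $T$ is the complement of
a hyperplane containing $K$.
\end{itemize}
Both lists are empty for $K=\F_p^D$. If $K\subset L$, then $Y(L)$ is a part of
$Y(K)$, and $Z(L)$ is a function of $Z(K)$.

Write $\aH$ for the average of $H$ over all labellings, and set
\[
J_r=\aH\bigl(Y(K)\,|\,Z(K)\bigr),\qquad r=\dim K .
\]
This depends only on $r$, because the linear automorphisms of $\F_p^D$ permute
the labellings and act transitively on the subspaces of dimension $r$.

\begin{lemma}
\label{lem:cells}
For every labelling and every subspace $K$, the list $Y(K)$ determines $Z(K)$.
Moreover, $J_D=0$ and $0\le J_{D-1}\le c-1$.
\end{lemma}
\begin{IEEEproof}
Let $\dim K=r<D$. A point outside $K$ is missed by exactly $p^{D-r-1}$ of the
hyperplanes containing $K$. The complements of these hyperplanes therefore form
an admissible family, whose union is the complement $K^c$. By the corresponding
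terminal, $Y(K)$ and the sources outside $K^c$ determine $S_{K^c}$. Those
sources are independent of the pair $(Y(K),S_{K^c})$, so $Y(K)$ alone
determines $S_{K^c}$.

It follows that $Y(K)$ determines $S_{(K')^c}$ for every $K'\supseteq K$. The
sum over the cell $K'\setminus K$ is $S_{K^c}-S_{(K')^c}$, which proves the
first claim. Clearly $J_D=0$. For a hyperplane $K$, each list has one entry, and
$H(Y(K)|Z(K))=H(Y(K))-1\le c-1$.
\end{IEEEproof}

For the next two lemmas, let $2\le r\le D$, and let $K\subset L$ be subspaces
of dimensions $r-2$ and $r$. Let $K_0,\ldots,K_p$ be the subspaces strictly
between them, and put
\[
Z^*=\bigl(Z(K_0),\ldots,Z(K_p)\bigr).
\]
The first lemma is where the characteristic enters. It uses a classical fact
about the code of an affine plane \cite{AK}, which we prove in passing.

\begin{lemma}
\label{lem:defect}
For every labelling, $H(Z(K)|Z^*)\ge\eta\,\delta_r$, where
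\[
\delta_r=1+\frac p2\,(p^{D-r}-1).
\]
\end{lemma}
\begin{IEEEproof}
Every cell of a $K_a$ is a union of cells of $K$. Let $\Phi$ be the space of
$\F_p$-valued functions on the cells of $K$ whose sum over every cell of every
$K_a$ is zero. We show that $\dim\Phi\ge\delta_r$.

A cell of $L$ consists of the points $\langle v+y\rangle$, $y\in L$, for a
fixed $v\notin L$. The cells of $K$ inside it correspond to the elements of the
plane $L/K\cong\F_p^2$. The cells of $K_a$ inside it correspond to the lines in
the direction $K_a/K$. A polynomial of degree at most $p-2$ on this plane has
sum zero on every line, since $\sum_{t\in\F_p}t^j=0$ for $0\le j\le p-2$. These
polynomials form a space of functions of dimension $p(p-1)/2$. The subspace $L$
has $(p^{D-r}-1)/(p-1)$ cells, so together they contribute $\delta_r-1$
dimensions to $\Phi$.

The remaining cells of $K$ are the $p+1$ sets $K_a\setminus K$. The only cell
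of $K_a$ inside $L$ is a union of $p$ of them. The function equal to $1$ on
these $p+1$ cells and to $0$ elsewhere thus contributes one more dimension.

The entries of $Z(K)$ are independent and uniform in $A^k$, and $Z^*$ is the
image of $Z(K)$ under a group homomorphism. The entropy of $Z(K)$ given $Z^*$
is therefore the logarithm of the size of the kernel. The kernel contains
$\Phi\otimes_{\F_p}A[p]^k$, which has at least $|A[p]|^{k\delta_r}$ elements.
Dividing by $k\log|A|$ gives the claim.
\end{IEEEproof}

The second lemma says that the finer sums $Z(K_a)$ reveal little about $Y(L)$
beyond what $Z(L)$ reveals. The reason is that the same messages $Y(L)$ occur
for many different subdivisions of the cells of $L$.

\begin{lemma}
\label{lem:leak}
For each $a$,
\[
\aH\bigl(Y(L)\,|\,Z(K_a)\bigr)\ge(1-p^{1-r})J_r .
\]
\end{lemma}
\begin{IEEEproof}
We may assume $r<D$. Let $w=p^{r-1}$. Arrange each cell of $L$ as a $p\times w$
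array whose rows are cells of $K_a$. For $1\le t\le w-1$, let $\sigma_t$ be the
permutation of the points that shifts column $t$ of every array cyclically by
one place and fixes all other points. Let $\sigma_0$ be the identity. Given a
labelling $\pi$, let $Z^t$ be the list of all row sums under the labelling
$\pi\sigma_t$.

We claim that $Z^0,\ldots,Z^{w-1}$ are independent given $Z(L)$. Different
arrays involve different sources, so it suffices to consider one array. For
$t\ge1$, the vector $Z^t-Z^0$ consists of the cyclic differences of column $t$,
and is uniform on the vectors with sum zero. These $w-1$ vectors are
independent. Column $w$ occurs in none of them, so $Z^0$ is uniform and
independent of them. Hence, given the total of the array, the $Z^t$ are
independent and uniform on the vectors with that total. This proves the claim,
and therefore
\begin{equation}
\sum_{t=0}^{w-1}I\bigl(Y(L);Z^t\,|\,Z(L)\bigr)
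\le H\bigl(Y(L)\,|\,Z(L)\bigr). \label{eq:leak}
\end{equation}

The complement of a hyperplane containing $L$ is a union of cells of $L$, and
$\sigma_t$ preserves each of these cells. So $Y(L)$ and $Z(L)$ are the same
under $\pi$ and $\pi\sigma_t$. The $w$ terms on the left of (\ref{eq:leak})
thus have the same average over $\pi$, and this average is at most $J_r/w$.
Since $Z(L)$ is a function of $Z^0$, we obtain
$\aH(Y(L)|Z^0)\ge(1-1/w)J_r$.

Finally, $Z(K_a)$ consists of $Z^0$ and the sum over $L\setminus K_a$. The
latter is independent of $(Y(L),Z^0)$, which involves no source in $L$.
\end{IEEEproof}

Combining these lemmas over all dimensions gives the converse.

\begin{lemma}
\label{lem:lower}
For every $p\in\cP$ and every alphabet $A$,
\[
\tau(\cU_m(\cP),A)\ge\frac{d_p(A)}2\log_{|A|}m-2 .
\]
If $m>p$ and $p$ divides $|A|$, then also $\tau(\cU_m(\cP),A)>1$.
\end{lemma}
\begin{IEEEproof}
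Take $K\subset L$ as above. By Lemmas \ref{lem:cells} and \ref{lem:defect},
\begin{align*}
\aH(Y(K)|Z^*)&=\aH(Z(K)|Z^*)+\aH(Y(K)|Z(K))\\
&\ge\eta\,\delta_r+J_{r-2}.
\end{align*}
A hyperplane containing $K$ meets $L$ in dimension at least $r-1$, so it
contains some $K_a$. Thus $Y(K)$ is made up of $Y(K_0),\ldots,Y(K_p)$. Each of
these lists contains $Y(L)$. By the chain rule and Lemma \ref{lem:leak},
\begin{align*}
\aH(Y(K)|Z^*)&\le J_{r-1}+\sum_{a=1}^p\aH\bigl(Y(K_a)\,|\,Y(L),Z(K_a)\bigr)\\
&=(p+1)J_{r-1}-\sum_{a=1}^p\aH\bigl(Y(L)\,|\,Z(K_a)\bigr)\\
&\le(p+1)J_{r-1}-p(1-p^{1-r})J_r .
\end{align*}
Hence, for $2\le r\le D$,
\begin{equation}
\eta\,\delta_r\le(p+1)J_{r-1}-J_{r-2}-p(1-p^{1-r})J_r . \label{eq:rec}
\end{equation}
If $m>p$, we may take $D=r=2$. Then (\ref{eq:rec}) and Lemma \ref{lem:cells}
give $c\ge1+\eta/(p+1)$, which proves the second claim.

For the first claim, we show that
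\begin{equation}
c\ge1+\frac{\eta}{2}(D-5). \label{eq:cD}
\end{equation}
As $c\ge1$, we may assume $D\ge6$. Put $x_r=J_r/p^{D-r-1}$. Then all
$x_r\ge0$, $x_D=0$ and $x_{D-1}\le c-1$. Dividing (\ref{eq:rec}) by
$p^{D-r+1}$ gives
\begin{equation}
\eta\,e_r\le\Bigl(1+\frac1p\Bigr)x_{r-1}-x_{r-2}
-\Bigl(\frac1p-\frac1{p^r}\Bigr)x_r , \label{eq:norm}
\end{equation}
where $e_r=\frac12\bigl(1-(p-2)p^{r-D-1}\bigr)$.

We add these inequalities with weights $\lambda_r=1-g_r$, where
\[
g_r=\frac{(r+p-3)\,p^{2-r}}{p-1},\qquad r\ge2 .
\]
Here $g_2=1$ and $g_{r+1}/g_r\le2/p$, so $\lambda_2=0$ and
$0\le\lambda_r\le1$. Direct substitution gives
\[
\Bigl(1+\frac1p\Bigr)g_{r+1}-g_{r+2}-\frac{g_r}p=p^{-r}.
\]
It follows that the number
\[
\kappa_r=\Bigl(1+\frac1p\Bigr)\lambda_{r+1}-\lambda_{r+2}
-\Bigl(\frac1p-\frac1{p^r}\Bigr)\lambda_r
\]
equals $-p^{-r}g_r$, and so is negative.

Multiply (\ref{eq:norm}) by $\lambda_r$ and sum over $2\le r\le D$. On the
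right, the coefficient of $x_0$ is $0$ and that of $x_1$ is $-\lambda_3\le0$.
For $2\le r\le D-2$, the coefficient of $x_r$ is $\kappa_r<0$. The coefficient
of $x_{D-1}$ is $\kappa_{D-1}+\lambda_{D+1}\le1$. Therefore
\[
c-1\ge\eta\sum_{r=2}^D\lambda_re_r
\ge\frac\eta2\Bigl(D-1-\sum_{r\ge2}g_r-\frac{p-2}{p-1}\Bigr).
\]
Since $\sum_{r\ge2}g_r=p/(p-1)+p/(p-1)^3$, the last two terms in the bracket
subtract $2+p/(p-1)^3\le4$ in total. This proves (\ref{eq:cD}).

Now take $D$ as large as possible. Then $m<p^{D+1}$, and (\ref{eq:cD}) gives
\[
c\ge1-3\eta+\frac\eta2\log_pm\ge\frac{d_p(A)}2\log_{|A|}m-2 .
\]
This holds for every $c>\tau(\cU_m(\cP),A)$.
\end{IEEEproof}

Next we give codes, which apply to any topology. Suppose that $\cN$ is solvable
in characteristic $\ell$. Repeat a solution many times and write the contents of
each edge as a string over $A$. In this way the network delivers the sum of any
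$m$ vectors in $\F_\ell^t$, one chosen by each source, without error and with
\begin{equation}
t\log_{|A|}\ell+O(1) \label{eq:adder}
\end{equation}
symbols of $A$ on each edge. The $O(1)$ term does not depend on $t$.

\begin{lemma}
\label{lem:upper}
If $\cN$ has $m$ sources and is solvable in infinitely many characteristics,
then for every alphabet $A$,
\begin{align*}
\tau(\cN,A)&\le\frac{d(A)}2\log_{|A|}m+1.26,\\
\tau_0(\cN,A)&\le d(A)\log_{|A|}m+1 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $A=\Z_{a_1}\oplus\cdots\oplus\Z_{a_d}$ with $d=d(A)$. Regard the $j$-th
component of a source symbol as an integer in $\{0,\ldots,a_j-1\}$, and let
$W_j$ be the sum of these integers over the $m$ sources. It suffices to deliver
$W_1,\ldots,W_d$ for each of the $k$ symbols.

The variance of $W_j$ is $m(a_j^2-1)/12$. Adding an independent uniform variable
on $[0,1]$ gives a variable with differential entropy $h(W_j)$ and variance at
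most $ma_j^2/12$. A Gaussian has the largest entropy for its variance, so
\[
h(W_j)\le\log a_j+\tfrac12\log(\pi e\,m/6).
\]
Choose a characteristic $\ell>m|A|$ in which $\cN$ is solvable. Then $W_j$ can
be regarded as an element of $\F_\ell$. Take a linear compression map for $k$
independent copies of $W_j$, and let every source apply it to its own $k$
integers. By linearity, the sum of the images is the image of the sum. By
(\ref{eq:adder}),
\[
\tau(\cN,A)\le\frac{\sum_jh(W_j)}{\log|A|}
\le1+\frac d2\log_{|A|}\frac{\pi e\,m}6 .
\]
The first bound follows from $d\le\log|A|$ and $\frac12\log(\pi e/6)<0.26$.

For the second bound, note that $0\le W_j<ma_j$, and put $M=m^d|A|$. Let $\ell$
be a large characteristic in which $\cN$ is solvable, and let
$b=\lfloor\log_M\ell\rfloor$. Each source packs $b$ symbols into one integer,
using a digit of radix $ma_j$ for every $j$-th component. The sum of these
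integers has no carries and is less than $M^b\le\ell$. Its residue modulo
$\ell$ thus gives all the $W_j$. By (\ref{eq:adder}),
$\tau_0(\cN,A)\le b^{-1}\log_{|A|}\ell$, and this tends to $\log_{|A|}M$ as
$\ell\to\infty$.
\end{IEEEproof}

Lemmas \ref{lem:lower} and \ref{lem:upper} yield the main theorem.

\begin{theorem}
\label{thm:main}
Let $A$ be a nontrivial finite abelian group, let $m\ge1$, and put
$\Lambda=\frac{d(A)}2\log_{|A|}m$. As $\cN$ ranges over the sum-networks with
$m$ sources that are solvable in infinitely many characteristics,
\begin{align*}
\Lambda-2&\le\sup_{\cN}\tau(\cN,A)\le\Lambda+1.26,\\
\Lambda-2&\le\sup_{\cN}\tau_0(\cN,A)\le2\Lambda+1 .
\end{align*}
Moreover, for every nonempty finite set $\cP$ of primes and every $m>\max\cP$,
the network $\cU_m(\cP)$ is solvable exactly in the characteristics outside
$\cP$, and
\[
\bigl|\,\tau(\cU_m(\cP),F)-\tfrac12\log_pm\,\bigr|\le2
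\]
for every finite field $F$ of characteristic $p\in\cP$.
\end{theorem}
\begin{IEEEproof}
The upper bounds are Lemma \ref{lem:upper}. For the lower bounds, apply Lemma
\ref{lem:lower} to $\cU_m(\{p\})$ for a prime $p$ with $d_p(A)=d(A)$. If
$F=\F_{p^e}$, then $d(F)=d_p(F)=e$ and $\Lambda=\frac12\log_pm$, so the same two
lemmas give the last inequality. We have seen that $\cU_m(\cP)$ is solvable in
every characteristic outside $\cP$. It is not solvable in a characteristic
$p\in\cP$, because its cost there exceeds $1$.
\end{IEEEproof}

The coefficient $\frac12$ arises differently in the two bounds. In Lemma
\ref{lem:upper} it reflects the $\sqrt m$ spread of an integer sum. In Lemma
\ref{lem:lower} it comes from the dimension $p(p-1)/2$ of a space of polynomials
on the plane $\F_p^2$.

\section{Solvability in a single characteristic}
\label{sec:one}
The networks of \cite{RDK} are solvable in only finitely many characteristics,
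so Theorem \ref{thm:main} does not apply to them. We now ask what solvability in
one characteristic $\ell$ guarantees in another characteristic $p$. Throughout
this section $m\ge2$.

Put $q=\ell+1$ and define a network $\cW_m(\ell)$ as follows. For every
$x\in\Z_q^m$ there is an edge $(u_x,v_x)$, and there are edges $(s_i,u_x)$ for
$i\in T(x)=\{i:x_i=0\}$. Let $z^i\in\Z_q^m$ have entry $0$ in position $i$ and
$1$ elsewhere. An {\em $i$-line} is a set $\{x+az^i:a\in\Z_q\}$ with $x_i=0$.
For every $i$ and every $i$-line there is a terminal, with an edge from $v_x$ for
each $x$ on the line.

On an $i$-line, the index $i$ lies in all $q$ sets $T(x)$, and every other index
lies in exactly one. Summing over the line therefore gives
\begin{equation}
\sum_xS_{T(x)}=S_{[m]}+\ell X_i . \label{eq:line}
\end{equation}
So $\cW_m(\ell)$ has a scalar linear solution over $\F_\ell$. The following
converse uses an information count like that of Katz and Trevisan for locally
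decodable codes \cite{KT}.

\begin{lemma}
\label{lem:onelower}
For every prime $p\ne\ell$,
\[
\tau(\cW_m(\ell),\F_p)\ge\frac m{(\ell+1)^2}-1 .
\]
\end{lemma}
\begin{IEEEproof}
Fix $c>\tau(\cW_m(\ell),\F_p)$ and take limiting entropies. Let $Y_x$ consist of
the message on $(u_x,v_x)$ together with $S_{T(x)}$. Since the sources are
independent,
\[
\sum_iI(Y_x;X_i)\le H(Y_x)\le c+1 .
\]
The variables $Y_x$ on an $i$-line determine $S_{[m]}$. By (\ref{eq:line}) they
also determine $X_i$, as $\ell$ is invertible in $\F_p$. They are independent
given $X_i$, so the sum of $I(Y_x;X_i)$ over the line is at least $1$. For each
$i$ there are $q^{m-2}$ disjoint $i$-lines. Hence $mq^{m-2}\le q^m(c+1)$.
\end{IEEEproof}

The dependence on $\ell^2$ is right for every network, up to a logarithm.

\begin{lemma}
\label{lem:oneupper}
There is an absolute constant $B$ such that, if $\cN$ has $m$ sources and is
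solvable in characteristic $\ell$, then for every prime $p$,
\[
\tau(\cN,\F_p)\le B\Bigl(1+\frac m{\ell^2}\Bigr)\log\min\{\ell,m\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $W$ be a sum of at most $g$ independent $\{0,1\}$-valued variables, and let
$\mu$ be its mean. Then $W$ is a function of $W\bmod\ell$ and
$Q=\lfloor(W-\mu)/\ell+\frac12\rfloor$. By Chebyshev's inequality,
\[
\Pr(|Q|\ge j)\le\frac g{\ell^2(2j-1)^2},\qquad j\ge1,
\]
so $y=\mathbb{E}|Q|$ is at most $2g/\ell^2$. Comparing $|Q|$ with a geometric
variable of mean $y$, and adding the entropy of the sign, we get
\[
h(Q)\le(1+y)\log(1+y)-y\log y+y .
\]
This tends to zero with $y$. So there is an absolute constant $\gamma>0$ such
that
\begin{equation}
h(W\,|\,W\bmod\ell)\le1/5 \label{eq:wrap}
\end{equation}
whenever $g\le\gamma\ell^2$. The inequality also holds for $g=1$.

Take $g=\max\{1,\lfloor\gamma\ell^2\rfloor\}$ and split the sources into
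$\lceil m/g\rceil=O(1+m/\ell^2)$ groups of size at most $g$. We deliver the sum
of each group separately, with the other sources feeding zeros to the network.

Fix a group, and write each source symbol in binary with
$b=\lceil\log p\rceil\le2\log p$ digits. For each digit position, the integer
sum $W$ over the group satisfies (\ref{eq:wrap}). The entropy of $W\bmod\ell$ is
at most $\beta=\log\min\{\ell,m+1\}$. By linear compression over $\F_\ell$ and
(\ref{eq:adder}), all these residues can be delivered with vanishing error using
at most $3\beta k$ symbols of $\F_p$ on each edge, for large $k$.

The sum of the group over $\F_p$ is a function of the $b$ integers $W$. By
(\ref{eq:wrap}), its entropy given their residues is at most
$b/5\le\frac25\log p$. By linear compression over $\F_p$, the terminals can
finish decoding once they know the image of the group's sum under a linear map
$\F_p^k\to\F_p^{k/2}$, which we may take to be surjective. This image is the sum
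of the images of the $X_i$ in the group, and those are again independent and
uniform. We are left with the same task at half the block length.

Take $k$ to be a large power of $2$, and perform this step $\lceil\log m\rceil$
times. The remaining blocks have length at most $k/m$. Since $\cN$ is solvable,
every source has a path to every terminal, so all these blocks can be forwarded
with $k$ symbols on each edge. The number of steps does not depend on $k$, so
the total error probability tends to zero. Each group uses at most
$(6\beta+1)k$ symbols on each edge, and $1\le\beta\le2\log\min\{\ell,m\}$.
\end{IEEEproof}

Lemmas \ref{lem:onelower} and \ref{lem:oneupper} give our last result.

\begin{theorem}
\label{thm:one}
Let $p\ne\ell$ be primes and let $m\ge2$. As $\cN$ ranges over the sum-networks
with $m$ sources that are solvable in characteristic $\ell$,
\begin{align*}
\frac m{(\ell+1)^2}-1&\le\sup_{\cN}\tau(\cN,\F_p)\\
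&\le B\Bigl(1+\frac m{\ell^2}\Bigr)\log\min\{\ell,m\},
\end{align*}
where $B$ is an absolute constant.
\end{theorem}

The supremum is also at least $1$, as a network whose terminal has a single
incoming edge shows. For fixed $\ell$ it therefore has order $m$, the order of
time-sharing. For $\ell=m^{\alpha+o(1)}$ it is
$m^{\max\{0,\,1-2\alpha\}+o(1)}$.

\section{Discussion}
\label{sec:disc}
Finite and co-finite sets of characteristics can both be realized by
sum-networks, but they have very different consequences for the rate. Outside a
finite set, the cost can grow linearly with the number of sources. Outside a
co-finite set, its worst case is $\frac12\log_pm+O(1)$.

Three questions remain open. First, Theorem \ref{thm:main} is sharp up to an
additive constant only for vanishing error. For zero-error codes it places the
coefficient of $\log_pm$ between $\frac12$ and $1$, and we have not determined
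it. Second, the bounds of Theorem \ref{thm:one} differ by a logarithmic factor
when $\ell$ grows with $m$. Third, our networks have at least exponentially many
terminals, and the upper bounds depend only on the number of sources. Linear
codes can be reversed, which exchanges sources and terminals \cite{RD09}, but
the codes of Lemma \ref{lem:upper} are not linear over $A$. We do not know the
worst-case cost in an excluded characteristic as a function of the number of
terminals.

\begin{thebibliography}{99}
\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network
information flow,'' {\em IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.

\bibitem{CDFZ} J.~Cannons, R.~Dougherty, C.~Freiling, and K.~Zeger, ``Network
routing capacity,'' {\em IEEE Trans. Inf. Theory}, vol.~52, no.~3, 2006.

\bibitem{RL} A.~Ramamoorthy and M.~Langberg, ``Communicating the sum of sources
over a network,'' {\em IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, 2013.

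\bibitem{RDK} B.~K. Rai, B.~K. Dey, and A.~Karandikar, ``Some results on
communicating the sum of sources over a network,'' arXiv:0811.0285, 2008.

\bibitem{RD09} B.~K. Rai and B.~K. Dey, ``Feasible alphabets for communicating
the sum of sources over a network,'' arXiv:0901.2198, 2009.

\bibitem{RD12} B.~K. Rai and B.~K. Dey, ``On network coding for sum-networks,''
{\em IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012.

\bibitem{RDS} B.~K. Rai, B.~K. Dey, and S.~Shenvi, ``Some bounds on the
capacity of communicating the sum of sources,'' arXiv:0907.2090, 2009.

\bibitem{TR} A.~Tripathy and A.~Ramamoorthy, ``Sum-networks from incidence
structures: construction and capacity analysis,'' {\em IEEE Trans. Inf.
Theory}, vol.~64, no.~5, 2018.

\bibitem{AFKZ} R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger,
``Network coding for computing: cut-set bounds,'' {\em IEEE Trans. Inf.
Theory}, vol.~57, no.~2, 2011.

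\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of
binary sources,'' {\em IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.

\bibitem{Csi} I.~Csisz\'ar, ``Linear codes for sources and source networks:
error exponents, universal coding,'' {\em IEEE Trans. Inf. Theory}, vol.~28,
no.~4, 1982.

\bibitem{AK} E.~F. Assmus, Jr. and J.~D. Key, {\em Designs and Their Codes}.
Cambridge University Press, 1992.

\bibitem{KT} J.~Katz and L.~Trevisan, ``On the efficiency of local decoding
procedures for error-correcting codes,'' in {\em Proc. 32nd ACM Symposium on
Theory of Computing}, 2000.
\end{thebibliography}

\end{document}
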